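\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pool}{\mathrm{pool}}
\newcommand{\PW}{P_{\mathrm{WOR}}}
\newcommand{\Jhat}{\hat{J}}
\newcommand{\JW}{J^{\mathrm{WOR}}_{K}}

\title{Sample Reuse as a Change of Measure\\
for the Plackett--Luce Best-of-$K$ Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $\JW$, the expected best reward among $K$ items drawn from a policy
without replacement. \citet{jx2026} estimate it by reweighting every $K$-subset of
one Gumbel-Top-$n$ pool, and they prove unbiasedness by rank conditioning. We give
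a proof with no conditioning. If a draw is recorded by the items it
\emph{rejects}, the weight of a subset $S$ is the likelihood ratio of the sampler
with $S$ deleted to the original sampler, so it has mean one
(Theorem~\ref{thm:unbiased}). The only ingredient is the density of the draw. The
same formula gives short proofs of their unbiased gradient
(Proposition~\ref{prop:gradient}), their second-moment bound for $n\ge2K$
(Proposition~\ref{prop:moment}), and their reduction of the subset sum to a single
integral (Theorem~\ref{thm:collapse}). All four results keep their original
hypotheses.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A system that generates $K$ distinct candidates and returns the best of them earns
a \textbf{best-of-$K$} reward. When the candidates form a Plackett--Luce draw
without replacement, as in Stochastic Beam Search \citep{kool2019}, its mean is
\[
\JW=\sum_{|S|=K}\PW(S)\,\max_{i\in S}R_i ,
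\]
where $\PW(S)$ is the probability of drawing the set $S$. \citet{jx2026} draw a
pool of $n\ge K$ items and multiply the term of each $S$ by a Horvitz--Thompson
weight $W_S$, which vanishes unless $S$ lies in the pool. Their main theorem says
that the result is unbiased. Its content is the identity $\E[W_S]=1$.

\paragraph{The obstacle.}
The weight divides by inclusion probabilities evaluated at a random threshold, and
that threshold depends on the items of $S$. The standard remedy is \emph{rank
conditioning} \citep{duffield2007,cohen2008}. Jolly and Xavier use it, and it is
the simplest earlier proof we know. It introduces a second threshold, an order
statistic of the items outside $S$. It then shows that $S$ is in the pool if and
only if all its members beat this second threshold, and that the two thresholds
agree in that case. Finally it conditions on the outside items, computes the
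conditional mean of $W_S$, and averages.

\paragraph{This note.}
We replace those steps by one identity between densities. Deleting $S$ from both
the population and the pool changes neither the rejected items nor the threshold.
We therefore take these as the outcome of a draw, so that the samplers on the full
population $U$ and on $U\setminus S$ share a sample space. Their densities satisfy
\[
W_S\,f_U=f_{U\setminus S},
\]
and a density integrates to one. The formula for $f_U$ is no extra cost, since the
training loss is defined in terms of it. With results numbered as in
\citet{jx2026}, we obtain:
\begin{itemize}
\item unbiasedness, with no second threshold, no comparison of events, and no
conditional expectation (Theorem~\ref{thm:unbiased});
\item unbiasedness of the gradient, with no dominating envelope
(Proposition~\ref{prop:gradient});
\item the gradient's second-moment bound, slightly sharpened, with no estimates
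for order statistics (Proposition~\ref{prop:moment}); and
\item the collapse of the subset sum, from the same density at pool size $K-1$ and
one polynomial product (Theorem~\ref{thm:collapse}).
\end{itemize}
The estimator and the results are due to Jolly and Xavier. The contribution here
is the method of proof, whose closest precedents are described in
\S\ref{sec:related}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Objective.}
The items $U=\{1,\dots,M\}$ have probabilities $p_i>0$ with sum $1$ and fixed real
rewards $R_i$. Throughout, $1\le K\le n<M$, and $S$ denotes a $K$-subset of $U$.
Write $p(A)=\sum_{i\in A}p_i$ and $R_S=\max_{i\in S}R_i$. Successive sampling in
proportion to $p$ produces $S$ with probability
\begin{equation}
\PW(S)=\sum_{(i_1,\dots,i_K)}\ \prod_{k=1}^K
\frac{p_{i_k}}{p(U\setminus\{i_1,\dots,i_{k-1}\})},
\label{eq:pl}
\end{equation}
the sum running over the orderings of $S$. Thus $\JW=\sum_S\PW(S)R_S$.

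\paragraph{The sampler.}
Gumbel-Top-$n$ sampling adds independent standard Gumbel noise to each $\log p_i$
and keeps the $n$ items with the largest scores $G_i$. We use the equivalent
\emph{clocks} $T_i=e^{-G_i}$. They are independent and exponential, with
\[
q_i(t):=\Pr(T_i<t)=1-e^{-p_it}.
\]
The pool consists of the first $n$ items to ring. The next item to ring is the
\emph{threshold item}, and its time is the \emph{threshold} $\tau$. Ties have
probability zero. \citet{jx2026} record $\kappa=-\log\tau$, and their
$q_i(\kappa)$ is our $q_i(\tau)$.

\paragraph{The estimator.}
The weights and the estimator are
\begin{equation}
W_S=\frac{\ind\{S\subseteq\pool\}}{\prod_{i\in S}q_i(\tau)},
\qquad
\Jhat=\sum_S\PW(S)\,R_S\,W_S .
\tag{$\star$}
\label{eq:star}
\end{equation}

\section{Unbiasedness (Theorem 1)}
\label{sec:unbiased}

\begin{theorem}[unbiasedness]
\label{thm:unbiased}
If $1\le K\le n<M$, then $\E[W_S]=1$ for every $S$, and hence $\E[\Jhat]=\JW$.
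\end{theorem}

\begin{proof}
Let $d=M-n$. Race the clocks of any set $V\subseteq U$ with $|V|\ge d$, and record
the set $D$ of the last $d$ items to ring, the earliest item $m$ of $D$, and its
time $t$. The outcome $(D,m,t)$ means that $m$ rings at $t$, the rest of $D$
later, and $V\setminus D$ earlier. By independence, its density is
\begin{equation}
f_V(D,m,t)=\ind\{D\subseteq V\}\;p_m\,e^{-p(D)t}\prod_{i\in V\setminus D}q_i(t).
\label{eq:density}
\end{equation}
The sampler is the race on $U$, with $\pool=U\setminus D$ and $\tau=t$.
Multiplying $f_U$ by $W_S$ imposes $D\subseteq U\setminus S$ and removes the
factors $q_i(t)$ with $i\in S$. That is,
\begin{equation}
W_S\,f_U=f_{U\setminus S}.
\label{eq:delete}
\end{equation}
Since $|U\setminus S|=M-K\ge d$, the right side is a probability density, and
$\E[W_S]=\int f_{U\setminus S}=1$.
\end{proof}

Here and below, $\int$ without limits is the sum over the finitely many pairs
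$(D,m)$ with $m\in D\subseteq U$ and $|D|=d$, followed by integration over $t>0$.

\begin{remark}[three items]
Let $M=3$, $n=2$ and $S=\{1\}$. Item $3$ is rejected at time $t$ with density
$p_3e^{-p_3t}q_1(t)q_2(t)$. The weight removes $q_1(t)$, and what remains
integrates to $\Pr(T_2<T_3)$. Likewise, rejecting item $2$ contributes
$\Pr(T_3<T_2)$. These are the two outcomes of the race without item $1$, so their
probabilities add to one.
\end{remark}

Now let each $p_i$ be a positive, continuously differentiable function of a
finite-dimensional parameter $\theta$, with the rewards independent of $\theta$.
The surrogate gradient of \citet{jx2026} is
\[
\widehat g=\nabla\Jhat+\Jhat\,\nabla\log f_U ,
\]
where $\nabla$ differentiates in $\theta$ with $(D,m,t)$ held fixed. Recording
$\kappa$ in place of $\tau$ gives the same $\widehat g$, because the Jacobian does
not involve $\theta$.

\begin{proposition}[unbiased gradient]
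\label{prop:gradient}
If $1\le K\le n<M$, then $\widehat g$ is integrable and
$\E[\widehat g]=\nabla\JW$.
\end{proposition}

\begin{proof}
By the product rule and \eqref{eq:delete},
\begin{equation}
\widehat g\,f_U=\nabla(\Jhat f_U),
\qquad
\Jhat f_U=\sum_S R_S\,\PW(S)\,f_{U\setminus S}.
\label{eq:mixture}
\end{equation}
Expanding the product in \eqref{eq:density} shows that, for each $(D,m)$, the
function $\Jhat f_U$ is a finite sum of terms $ae^{-\lambda t}$, where $a$ and
$\lambda\ge p(D)>0$ are differentiable functions of $\theta$. For each such term,
\[
\int_0^\infty\nabla\big(ae^{-\lambda t}\big)\,dt
=\frac{\nabla a}{\lambda}-\frac{a\,\nabla\lambda}{\lambda^2}
=\nabla\int_0^\infty ae^{-\lambda t}\,dt ,
\]
and the integrals converge absolutely. Summing gives
$\E[\widehat g]=\nabla\E[\Jhat]=\nabla\JW$.
\end{proof}

For the second moment, fix $\theta$ and put $R_{\max}=\max_i|R_i|$ and
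$L=\max_i\|\nabla\log p_i\|$. We keep the elementary score bounds and the use of
Jensen's inequality from \citet{jx2026}, and apply them to \eqref{eq:mixture}.

\begin{proposition}[second moment of the gradient]
\label{prop:moment}
If moreover $n\ge2K$, then
\[
\E\|\widehat g\|^2\;\le\;R_{\max}^2L^2\,\max_S\,
\E\big[(K+n+1+\tau)^2\,W_S^2\big]\;<\;\infty .
\]
\end{proposition}

The original bound has $2\big(9K^2+(n+1+\tau)^2\big)$ in place of the smaller
factor $(K+n+1+\tau)^2$, so it follows from this one.

\begin{proof}
We have $\|\nabla p(A)\|\le Lp(A)$ for every set $A$. Each summand of
\eqref{eq:pl} is a product of $2K$ such masses or their reciprocals, so
$\|\nabla\PW(S)\|\le2KL\,\PW(S)$. Since $x\le e^x-1$, we also have
$\|\nabla q_i(t)\|\le Lp_ite^{-p_it}\le Lq_i(t)$. Where it is nonzero,
$f_{U\setminus S}$ has $n-K$ factors $q_i$, and therefore
$\|\nabla f_{U\setminus S}\|\le L(n-K+1+t)f_{U\setminus S}$. Insert these bounds
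in \eqref{eq:mixture} and divide by $f_U$:
\[
\|\widehat g\|\le R_{\max}L\,(K+n+1+\tau)\sum_S\PW(S)\,W_S .
\]
Squaring, and applying Jensen's inequality to the distribution $\PW$, gives the
first inequality.

For finiteness, fix $(D,m)$ with $D\cap S=\varnothing$. The function
$W_S^2f_U=f_{U\setminus S}\big/\prod_{i\in S}q_i(t)$ is continuous for $t>0$ and
decays exponentially as $t\to\infty$. It has $n-K$ factors $q_i$ in the numerator
and $K$ in the denominator, and $q_i(t)\sim p_it$ as $t\to0$. Near zero it is
thus asymptotic to a positive multiple of $t^{n-2K}$. Its integral against
$(K+n+1+t)^2$ is therefore finite exactly when $n\ge2K$.
\end{proof}

\section{Collapsing the subset sum (Theorem 2)}
\label{sec:collapse}

Evaluated from its definition, \eqref{eq:star} has $\binom nK$ nonzero weights,
and each $\PW(S)$ has $K!$ summands. Formula \eqref{eq:density} removes the sum
over orderings, and a generating polynomial removes the sum over subsets. Fix the
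pool and its threshold $\tau$, and for $t>0$ define
\[
h_i=\frac{e^{p_it}-1}{q_i(\tau)},\qquad
c_i=\frac{p_i}{e^{p_it}-1},\qquad
F(t)=\sum_{S\subseteq\pool}R_S\sum_{m\in S}c_m\prod_{i\in S}h_i .
\]

\begin{theorem}[collapse to one integral]
\label{thm:collapse}
We have $\Jhat=\int_0^\infty e^{-t}F(t)\,dt$, with absolute convergence. After the
rewards are sorted, one value of $F$ takes $O(nK)$ arithmetic operations. A
$Q$-node Gauss--Laguerre sum $\sum_{r=1}^Qw_rF(t_r)$ therefore takes
$O(n\log n+nKQ)$ operations, given the pool probabilities and the nodes and
weights.
\end{theorem}

\begin{proof}
By memorylessness, each next clock to ring is chosen from those remaining in
proportion to $p$. So $\PW(S)$ is the probability that, at pool size $K-1$, the
pool is $S\setminus\{m\}$ and the threshold item is $m$ for some $m\in S$.
Formula \eqref{eq:density} applies with $V=U$ and $d=M-K+1$. Since
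$p(D)=1-p(S\setminus\{m\})$, it gives
\[
\PW(S)=\int_0^\infty e^{-t}\sum_{m\in S}p_m
\prod_{i\in S\setminus\{m\}}\big(e^{p_it}-1\big)\,dt .
\]
Multiply by $R_S/\prod_{i\in S}q_i(\tau)$ and sum over $S\subseteq\pool$ to obtain
the identity. Convergence is absolute, since each displayed integrand is
nonnegative and has integral at most one.

Label the pool $1,\dots,n$ so that $R_1\le\dots\le R_n$, and take the coefficients
\[
a_j:=[x^{K-1}y]\prod_{i=1}^j\big(1+h_ix+c_ih_iy\big)
=\sum_{S\subseteq\{1,\dots,j\}}\ \sum_{m\in S}c_m\prod_{i\in S}h_i ,
\qquad 0\le j\le n .
\]
The difference $a_j-a_{j-1}$ collects the sets whose largest label is $j$, and
these have $R_S=R_j$. Hence $F(t)=\sum_{j=1}^nR_j(a_j-a_{j-1})$. Multiply the
factors in order, keeping only the $2K$ coefficients of $x^k$ and $x^ky$ with
$0\le k<K$. Each of the $n$ multiplications costs $O(K)$.
\end{proof}

As in the original theorem, the integral is exact, while the $Q$-node sum is an
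approximation for which no error bound is asserted.

\section{Related work}
\label{sec:related}

\paragraph{(1) Earlier proofs that the weight has mean one.}
The identity $\E[W_S]=1$ is older than its best-of-$K$ application.
\citet[\S2.4 of the preprint]{duffield2007} prove it for priority sampling by
fixing the priorities outside $S$. They report that their first proof of the
single-item case had followed the classical order-statistic arguments for unit
weights. \citet[Lemma~4.2]{cohen2008} treat pairs under general rank
distributions, exponential clocks included, and note the extension to larger
sets. \citet[Appendix~A]{daliri2023} give a compact account for single items and
pairs, and \citet{ting2022} extends the method to a broad class of adaptive
thresholds. All of these conditioning proofs pass through a threshold that does
not depend on $S$. \citet{ahmed2017} prove a streaming version by martingales.

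\paragraph{(2) Precedents for deletion.}
The closest is Appendix~A of \citet{jx2026}. It writes down $f_U$ and cancels the
weight against it in order to bound an integrand, and it remarks on the likeness
to the cancellation in the conditioning proof. The value of the integral is taken
there from their Theorem~1. The step added here is to recognize what is left
after the cancellation as the density of another race, which makes the
conditioning proof unnecessary. \citet{kool2020} show that averaging the $K=1$
estimator over the threshold gives the estimator of \citet{murthy1957}, whose
weight is a ratio of set probabilities with and without one item. That is the
case $K=1$ of \eqref{eq:delete} with $(m,t)$ integrated out. The
subset-conditioning estimator of \citet{cohen2008} belongs to the same line. In
their variance bound, \citet{daliri2023} also view the leave-one-out threshold as
the threshold of a smaller sample.

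\paragraph{(3) The collapse.}
Integral formulas for $\PW$ appear in \citet{kool2020}, and recursions for
elementary symmetric polynomials are standard in survey sampling
\citep{chen1994}. The idea of combining them with a sort by reward is that of
\citet{jx2026}. The product in \S\ref{sec:collapse} is a generating-function form
of their dynamic program, and we claim no new algorithm.

\section{Discussion and open problems}
\label{sec:discussion}

\begin{itemize}
\item \textbf{What the proof uses.} Theorem~\ref{thm:unbiased} needs neither the
maximum nor the exponential law. Take any independent positive clocks with
continuous distribution functions $q_i$ that are positive on $(0,\infty)$. In
\eqref{eq:density}, replace $p_me^{-p(D)t}\,dt$ by
$\prod_{j\in D\setminus\{m\}}(1-q_j(t))\,dq_m(t)$. This factor does not depend on
$V$, so \eqref{eq:delete} holds as an identity of measures.
\item \textbf{What is not addressed.} \citet{jx2026} also ask for a quadrature
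error bound, for a treatment of countably infinite supports, and whether
$n\ge2K$ is necessary for the full gradient to be square-integrable. This note
makes no claim on those questions.
\end{itemize}

\begin{thebibliography}{10}

\bibitem[Ahmed et~al.(2017)]{ahmed2017}
N.~K. Ahmed, N.~Duffield, T.~Willke, and R.~A. Rossi.
On sampling from massive graph streams. arXiv:1703.02625, 2017.

\bibitem[Chen et~al.(1994)]{chen1994}
X.-H. Chen, A.~P. Dempster, and J.~S. Liu.
Weighted finite population sampling to maximize entropy.
\emph{Biometrika}, 81(3), 1994.

\bibitem[Cohen and Kaplan(2008)]{cohen2008}
E.~Cohen and H.~Kaplan.
Sketch-based estimation of subpopulation-weight. arXiv:0802.3448, 2008.

\bibitem[Daliri et~al.(2023)]{daliri2023}
M.~Daliri, J.~Freire, C.~Musco, A.~Santos, and H.~Zhang.
Simple analysis of priority sampling. arXiv:2308.05907, 2023.

\bibitem[Duffield et~al.(2007)]{duffield2007}
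N.~Duffield, C.~Lund, and M.~Thorup.
Priority sampling for estimation of arbitrary subset sums.
\emph{Journal of the ACM}, 54(6), 2007. Preprint arXiv:cs/0509026.

\bibitem[Jolly and Xavier(2026)]{jx2026}
M.~Jolly and M.~Xavier.
Rank-conditioned sample reuse for the Plackett--Luce best-of-$K$ objective.
arXiv:2607.11146, 2026.

\bibitem[Kool et~al.(2019)]{kool2019}
W.~Kool, H.~van Hoof, and M.~Welling.
Stochastic beams and where to find them: the Gumbel-top-$k$ trick for sampling
sequences without replacement. In \emph{ICML}, 2019.

\bibitem[Kool et~al.(2020)]{kool2020}
W.~Kool, H.~van Hoof, and M.~Welling.
Estimating gradients for discrete random variables by sampling without
replacement. In \emph{ICLR}, 2020. arXiv:2002.06043.

\bibitem[Murthy(1957)]{murthy1957}
M.~N. Murthy.
Ordered and unordered estimators in sampling without replacement.
\emph{Sankhy\=a}, 18, 1957.

\bibitem[Ting(2022)]{ting2022}
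D.~Ting.
Adaptive threshold sampling. In \emph{SIGMOD}, 2022. arXiv:1708.04970.

\end{thebibliography}

\end{document}
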